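# A Sharp Order Barrier for A-Stable Physics-Informed Random Projection Neural Networks in the Flat Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani, Bollt, Siettos and Yannacopoulos studied physics-informed random projection neural networks (PI-RPNNs) with Gaussian features and collocation points $i/M$. They proved stability on the negative real axis in a flat limit of order one, and reported A-stability on numerical grounds. For the same architecture and grid, we determine how far this can be improved over all limits in which the shape and ridge parameters tend to zero. Stability on the negative axis is compatible with every odd order $p\le M$. In contrast, the largest order of an A-stable flat limit, measured uniformly over a step, is $(1+o(1))\log M/\log\log M$. The best error of an A-stable flat limit on the unit disc is $M^{-2+o(1)}$, which is the exponent of the trapezoidal rule on the same grid. For the limits that are polynomial least-squares schemes of odd degree $p$ we locate the threshold. They are never A-stable if $p\equiv3\pmod 4$. For large $p\equiv1\pmod4$ they become A-stable at $M\sim\sqrt{8/e}\,(4p/(\pi e))^p$.

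## 1 Introduction

Random projection networks keep their hidden parameters fixed, so training them on a linear differential equation is a linear least-squares problem. This has made them competitive as time steppers for stiff ODEs [2]. A stability theory was begun in [1]. There the Gaussian features are made flat, the ridge parameter is then sent to zero, and the resulting scheme is proved stable for all real $\lambda h<0$. A remark in [1], supported by simulations, states that the scheme is also A-stable.

The limit in that proof is linear in time and has order one, however many neurons and collocation points are used. Higher orders appear when the ridge parameter decreases together with the shape parameter. We ask how much of this accuracy is compatible with stability.

Classical results suggest a generous answer. Dahlquist's barrier limits A-stable linear multistep methods to order two [3], but Gauss collocation is A-stable at every order. Wright [4] gave A-stability criteria for polynomial collocation; see [6] for recent developments. On equidistant points including both endpoints, Watts and Shampine [5] found A-stability for block sizes up to eight and its failure for nine and ten. These works concern square systems. Residual minimization has been studied for differential-algebraic equations [7] and for multistep methods [8]. In approximation and quadrature, the instability of equidistant points is removed by least squares with $M\asymp p^2$ points for degree $p$ [9, 10]. One might therefore expect A-stable PI-RPNNs of order about $\sqrt M$.

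We show that factorially many points are needed. The results concern the architecture and grid of [1], in exact arithmetic and in the flat limits defined in Section 2.

* Every odd order $p\le M$ is attained by a flat limit that is stable on the whole negative axis (Proposition 3.1).
* Every flat limit has an odd *index* $p$ and order at most $p+2$. If it is A-stable, then $M\ge p!/C_0^p$ for an absolute constant $C_0$. This holds for every width and every rate at which the ridge parameter vanishes, including pseudoinverse training (Theorem 3.1).
* For the polynomial least-squares limits of degree $p\equiv1\pmod 4$, the A-stability threshold is asymptotic, as $p\to\infty$, to
$$M_p:=\frac{2}{\sqrt e}\,\frac{(2p)!}{p!\,\pi^p}\sim\sqrt{\frac8e}\left(\frac{4p}{\pi e}\right)^p$$
(Theorem 3.2).
* Consequently, among A-stable flat limits the best order is $(1+o(1))\log M/\log\log M$, and the best error on the unit disc is $M^{-2+o(1)}$ (Theorem 3.3).

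The cause is a competition between two small effects on the imaginary axis. Least squares damps the solution by about $p!^{-2}$. The grid is off centre by $1/(2M)$, which changes the amplitude by about $1/(M\,p!)$, with a sign that oscillates with the frequency. The damping wins only when $M$ is about $p!$, up to factors $C^p$. We know of no earlier barrier or threshold of this kind for least-squares collocation.

Section 2 identifies the flat limits. Section 3 contains the stability analysis, and Section 4 gives two examples. Throughout, $C$ denotes absolute constants that may change from line to line.

## 2 Flat PI-RPNNs as approximators to the solution of ODEs

Consider $u'=\lambda u$ with initial value $1$. Rescale a step of length $h$ to $[0,1]$ and put $z=\lambda h$. The network of [1] is
$$u(t)=1+t\sum_{j=1}^Nw_j\exp\big(-\epsilon\theta_j(t-\xi_j)^2\big),\qquad \xi_j=j/N,$$
where $\epsilon>0$ and the $\theta_j$ are independent and uniform on $[0,1]$. The weights minimize
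$$\|zu-u'\|_M^2+\delta|w|^2,\qquad \langle f,g\rangle_M=\frac1M\sum_{i=1}^Mf(i/M)\overline{g(i/M)}.\tag{1}$$
For $\delta=0$ we take the minimizer of least norm. A complex $z$ represents a real $2\times2$ system with a rotation-dilation matrix, trained with the vector loss of [1].

The *stability function* is $R(z)=u(1)$. It need not be holomorphic. A scheme is *A-stable* if $|R(z)|\le1$ for all $z$ with $\operatorname{Re}z\le0$ at which it is defined. Its *order* is the largest integer $q$ such that $\max_{[0,1]}|u(t)-e^{zt}|=O(|z|^{q+1})$ as $z\to0$.

Let $\mathbb P_p$ be the polynomials of degree at most $p$. For $p\le M$, let $\mathrm{LS}(p,M)$ be the scheme that minimizes $\|zu-u'\|_M$ over $u\in\mathbb P_p$ with $u(0)=1$. The limit computed in [1] is $\mathrm{LS}(1,M)$. Let $c=(M+1)/(2M)$ be the centre of the grid. For $u\in\mathbb P_{p+2}$, let $a(u)\in\mathbb C^2$ hold the coefficients of $(t-c)^{p+1}$ and $(t-c)^{p+2}$.

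Driscoll and Fornberg [11] showed that flat Gaussian interpolants become polynomials, and Barthelmé et al. [12] extended this to ridge regression. The next proposition is the counterpart for (1). Because the shape parameters are random, the degrees enter two at a time.

**Proposition 2.1.** Fix $M,N$. For almost every $\theta$, every sequence $(\epsilon,\delta)\to(0,0)$ with $\epsilon>0$, $\delta\ge0$ has a subsequence along which $u$ converges uniformly on $[0,1]$ for all but finitely many $z$. There are an odd $p\le\min(M,N)$, a real positive semidefinite $2\times2$ matrix $\Sigma_0$ and $\gamma\in[0,\infty]$, all independent of $z$, such that the limit solves
$$\min\big\{\|zu-u'\|_M^2+|\omega|^2:\ u\in\mathbb P_{p+2},\ u(0)=1,\ \omega\in\mathbb C^2,\ a(u)=(\gamma\Sigma_0)^{1/2}\omega\big\}.\tag{2}$$
For $\gamma=\infty$ this means the limit of the solutions as $\gamma\to\infty$. Moreover:

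* if $p=M$, the limit is $\mathrm{LS}(M,M)$;
* for any odd $p\le\min(M,N)$, the choice $\delta=\epsilon^p$ gives $\mathrm{LS}(p,M)$;
* the choice $\delta=0$ gives $p\ge\min(M,N)-1$.

We call these schemes *flat limits of index $p$*.

*Proof.* Put $\nu(n)=\lceil n/2\rceil$. The coefficients of $t^n$ in the $N$ Gaussians form a vector $c_n=\epsilon^{\nu(n)}(v_n+O(\epsilon))$, where $v_n$ is a nonzero multiple of $(\theta_j^{\nu(n)}\xi_j^{2\nu(n)-n})_j$. In $\det(v_0,\dots,v_{N-1})$, the coefficient of $\prod_j\theta_j^{\nu(j-1)}$ is a nonzero multiple of $\prod_{1\le k<N/2}(\xi_{2k}-\xi_{2k+1})$. So this determinant is almost surely nonzero, which we assume.

For small $\epsilon$ we may use the coordinates $\alpha_n=c_n\cdot w$, $0\le n<N$. Then
$$u=1+\sum_{n<N}\alpha_ng_n,\qquad |w|^2=Q_\epsilon\big((\epsilon^{-\nu(n)}\alpha_n)_n\big),$$
where $Q_\epsilon$ tends to a real positive definite form $Q$. The Taylor terms of degree at least $m$ in a Gaussian total $O(\epsilon^{\nu(m)})$, locally uniformly in $t\in\mathbb C$. Hence $g_n\to t^{n+1}$, with one exception: for even $N$, $g_{N-1}\to t^N+\varrho t^{N+1}$ with some real $\varrho$.

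Pass to a subsequence on which all $\epsilon^{2k}/\delta$, $k\le N$, converge in $[0,\infty]$. Let $p\le\min(M,N)$ be the largest odd number with $\epsilon^{p-1}/\delta\to\infty$, and let $\gamma_\epsilon=\epsilon^{p+1}/\delta\to\gamma$. Put $\alpha'=(\alpha_n)_{n<p}$ and $\omega_n=\epsilon^{(p+1)/2-\nu(n)}\alpha_n$ for $n\ge p$. The loss becomes
$$|X_\epsilon\alpha'+Y_\epsilon\omega-b|^2+\gamma_\epsilon^{-1}Q_\epsilon(J_\epsilon\alpha',\omega),\qquad J_\epsilon=O(\epsilon),\quad\gamma_\epsilon^{-1/2}J_\epsilon\to0.$$
Here $Z_\epsilon=[X_\epsilon\ Y_\epsilon]\to Z=[X\ Y]$, and only the columns $n=p,p+1$ of $Y$ can be nonzero. The matrix $X$ is injective at $z=0$, hence for all but finitely many $z$.

Suppose $\gamma<\infty$. After the substitution $\omega\mapsto\sqrt{\gamma_\epsilon}\,\omega$, the loss converges to the strictly convex quadratic $|X\alpha'+\sqrt\gamma\,Y\omega-b|^2+Q(0,\omega)$, so the minimizers converge. In the limit, $a(u)$ is $\sqrt\gamma$ times a real linear function of $\omega$, and the lower coefficients are free. Minimizing $Q(0,\omega)$ for given $a(u)$ yields (2).

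Suppose $\gamma=\infty$, so that $\min(M,N)\in\{p,p+1\}$. We claim that $Z$ has rank $\min(M,N)$ for all but finitely many $z$. Only the value $p+1$ needs proof. Take the minor given by the first $p+1$ nodes, with sum $s$, and the functions $t,\dots,t^p,t^{p+1}+\varrho t^{p+2}$, where $\varrho=0$ unless $N=p+1$. Comparison with the nodal polynomial $t^{p+1}-st^p+\cdots$ shows that its $z^{p+1}$ coefficient vanishes only if $\varrho s=-1$. Its constant coefficient vanishes only if $(p+2)\varrho s=-(p+1)$. These conditions are incompatible, which proves the claim.

If $N\le M$, the loss therefore converges to a strictly convex quadratic. If $N>M$, the minimizer $x=(\alpha',\omega)$ solves
$$H_\epsilon x+Z_\epsilon^*\mu=0,\qquad Z_\epsilon x-\gamma_\epsilon^{-1}\mu=b,$$
where $H_\epsilon$ is the matrix of $Q_\epsilon(J_\epsilon\alpha',\omega)$. This also holds for $\delta=0$. The limiting system is nonsingular, since $Z$ is onto and $Q(0,\omega)$ is positive definite on $\ker Z$. In both cases the minimizers converge, and the same argument shows that the solutions of (2) have the same limit as $\gamma\to\infty$.

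If $p=M$, then $X$ is invertible and $\omega=0$. The last two assertions follow from the definitions of $p$ and $\gamma$. ∎

To solve (2), we use the monic discrete Chebyshev polynomials [14, §1.5.2]:
$$P_0=1,\qquad P_{k+1}=(t-c)P_k-\beta_kP_{k-1}\quad(0\le k\le M),\qquad\beta_k=\frac{k^2(1-k^2/M^2)}{4(4k^2-1)}.$$
They are orthogonal for $\langle\cdot,\cdot\rangle_M$, with $\eta_k:=\|P_k\|_M^2=\beta_1\cdots\beta_k$, and $P_k(2c-t)=(-1)^kP_k(t)$. Also $P_M=\prod_i(t-i/M)$ and $P_{M+1}=(t-c)P_M$. For $k\le M$ the zeros lie in $[1/M,1]$ and interlace. For $k<M$ a node lies strictly between consecutive zeros [13, §§3.3, 3.41]. Thus the $j$th zero of $P_k$ is at least $j/M$ for all $k\le M$.

For $z\neq0$ define
$$U_k(t)=\sum_{j\ge0}P_k^{(j)}(t)z^{-j-1},\qquad\text{so that}\qquad zU_k-U_k'=P_k.$$
The quotient $U_k(1)/U_k(0)$ is Wright's stability function for collocation at the zeros of $P_k$ [4].

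**Proposition 2.2.** For each flat limit of index $p$ there are $E,F_0\ge0$ and a real positive semidefinite $2\times2$ matrix $\Sigma$, not all zero and independent of $z$, with the following property. Put
$$T=\begin{pmatrix}z&-(p+2)\\0&z\end{pmatrix},\quad\Gamma=T\Sigma T^*,\quad W=E+\beta_{p+1}\big(\Gamma_{11}+\beta_{p+2}\Gamma_{22}+\beta_{p+2}F_0|z|^4\big),$$
and
$$\rho_k=W\beta_{k+1}\cdots\beta_p\,\overline{U_k(0)}\ \ (k\le p),\qquad
\binom{\rho_{p+1}}{\rho_{p+2}}=\big(\Gamma+F_0|z|^4\operatorname{diag}(\beta_{p+2},1)\big)\binom{\overline{U_{p+1}(0)}}{\overline{U_{p+2}(0)}}.\tag{3}$$
For all but finitely many $z$, we have $\sum_k\rho_kU_k(0)>0$ and $u=\sum_k\rho_kU_k\big/\sum_k\rho_kU_k(0)$. For $\mathrm{LS}(p,M)$, and so whenever $p=M$, we may take $(E,\Sigma,F_0)=(1,0,0)$ and omit the terms $k>p$.

*Proof.* If $p=M$, the residual is a multiple of $P_M$, which agrees with (3) because $\beta_M=0$.

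Let $p<M$ and $\gamma<\infty$, and put $\Sigma=\gamma\Sigma_0$. For $u=\sum\rho_kU_k$ we have $\|zu-u'\|_M^2=\sum\eta_k|\rho_k|^2$ and $(\rho_{p+1},\rho_{p+2})^{\mathsf T}=Ta(u)$. Let $H=\operatorname{diag}(\eta_{p+1},\eta_{p+2})$. Minimization under the constraint $\sum\rho_kU_k(0)=1$ shows that $\rho$ is a positive multiple of
$$\big(\operatorname{diag}(\eta_k^{-1})_{k\le p}\oplus(I+\Gamma H)^{-1}\Gamma\big)\,\overline{U(0)}.$$
For $2\times2$ matrices, $\det(I+\Gamma H)\,(I+\Gamma H)^{-1}\Gamma=\Gamma+\det\Gamma\,\operatorname{adj}H$. This gives (3) with $E=1/\eta_p$ and $F_0=\eta_{p+1}\det\Sigma$. In particular, $F_0=0$ if $M=p+1$.

For $\gamma=\infty$, normalize $(E,\Sigma,F_0)$ and pass to a limit point. It remains to check the denominator. It is a sum of nonnegative terms, and it has finitely many zeros if $E>0$ or $F_0>0$. If $\Sigma\ne0$, it vanishes only where a fixed nontrivial combination of $zU_{p+1}(0)$ and $zU_{p+2}(0)-(p+2)U_{p+1}(0)$ vanishes. These rational functions are independent. Indeed, the first has a pole of order $p+1$ at $0$, while the second has a pole of lower order and tends to $P_{p+2}(0)\ne0$ at infinity. ∎

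## 3 Linear stability analysis of flat PI-RPNNs

We write $r=zu-u'$ for the residual and repeatedly use
$$e^{-zt}u(t)=1-\int_0^te^{-zs}r(s)\,ds.\tag{4}$$

### 3.1 The case of the negative real axis

The scalar stability theorem of [1] extends from order one to every odd order.

**Proposition 3.1.** Let $p\le M$ be odd. Then $\mathrm{LS}(p,M)$ has order $p$, and $|R(z)|<1$ for all $z<0$. If $p\equiv3\pmod4$, it is not A-stable.

*Proof.* For $z<0$ we have $U_k(t)=-\int_0^\infty e^{zs}P_k(t-s)\,ds$. If $k\ge1$ and $t_j\ge1/M$ are the zeros of $P_k$, then for $s\ge0$
$$|P_k(1-s)|=\prod_j|t_j-1/M-s|<\prod_j(t_j+s)=(-1)^kP_k(-s).$$
So $|U_k(1)|<|U_k(0)|$, while $U_0$ is constant. By (3), $|R(z)|<1$.

As $z\to0$, $U_k(0)=k!\,z^{-k-1}(1+O(|z|))$, so $r=z^{p+1}P_p/p!+O(|z|^{p+2})$. By symmetry, $\int_0^1P_p=\int_0^{1/M}P_p<0$. By (4), the order is $p$ and $e^{-z}R(z)=1+bz^{p+1}+O(|z|^{p+2})$ with $b>0$. If $4$ divides $p+1$, this gives $|R(iy)|>1$ for small $y\neq0$. ∎

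### 3.2 A lower bound for all flat limits

**Theorem 3.1.** There is an absolute constant $C_0$ such that every A-stable flat limit of index $p$ satisfies $M\ge p!/C_0^p$.

We first show that oscillatory integrals of $P_k$ are determined by the two ends of the interval. The estimate must hold even when $k$ is close to $M$. Induction in the recurrence gives, for $k\le M+1$,
$$P_k(0)=(-1)^k\tau_1\cdots\tau_k,\qquad\tau_k=\frac{k(M+k)}{2M(2k-1)},\qquad\frac{P_k(-1/M)}{P_k(0)}=1+\frac{k(k+1)}{M+1}.\tag{5}$$
Note that $1/4\le\tau_k\le1$ and $\beta_k\le\tau_k^2$.

**Lemma 3.1.** Let $M\ge8\pi$, $0\le k\le M+1$ and $1\le y\le8\pi$. Put $I_k=\int_0^1e^{-iy(t-c)}P_k(t)\,dt$ and $L_k=1+\log\big(1+\frac{k(k+1)}{M+1}\big)$. There are real $a_k,a_k'$, independent of $y$, with $b_k:=a_k+a_k'\ge1/(2k+2)$, such that
$$I_k=\frac{P_k(0)}M\Big[a_ke^{icy}-(-1)^ka_k'e^{-icy}+O\Big(\frac{b_k}{ML_k}\Big)\Big]+O\Big(\frac{y^k}{k!}\Big).$$
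Moreover $|a_k|+|a_k'|\le Cb_k$, and $|a_k-a_{k-1}|+|a_k'-a_{k-1}'|\le Cb_k/k$ for $k\ge1$.

*Proof.* Define
$$\mathcal Ag=i\int_0^\infty\frac{g(\frac12+iv)-g(\frac12-iv)}{e^{2\pi v}+1}\,dv,\qquad\Lambda g=\int_0^{1/2}g+\mathcal Ag,\qquad\Lambda'g=\int_{1/2}^1g-\mathcal Ag.$$
Let $g$ be entire of exponential type less than $2\pi$, and let $\tilde g(s)=g(M+1-s)$. The midpoint form of the Abel–Plana formula states that $\int_{1/2}^{M+1/2}g-\sum_{j=1}^Mg(j)=\mathcal Ag+\mathcal A\tilde g$. Hence
$$\int_0^Mg-\sum_{j=1}^Mg(j)=\Lambda g-\Lambda'\tilde g.$$
Take $g(s)=e^{-iy(s/M-c)}P_k(s/M)$. By orthogonality and Taylor's theorem, $|M^{-1}\sum g(j)|\le y^k/k!$. With $f_k(s)=P_k(s/M)/P_k(0)$ we obtain
$$I_k=\frac{P_k(0)}M\Big[e^{icy}\Lambda(e^{-iys/M}f_k)-(-1)^ke^{-icy}\Lambda'(e^{iys/M}f_k)\Big]+O(y^k/k!).$$
Set $a_k=\Lambda f_k$ and $a_k'=\Lambda'f_k$, so that $b_k=\int_0^1f_k$.

Write $f_k=\prod_j(1-s/\zeta_j)$. Then $\zeta_j\ge\max(1,j-1)$, also for $k=M+1$. Let $\sigma=\sum1/\zeta_j\le k$. By (5), $1+\sigma\ge L_k$. On $[0,1]$ the function $f_k$ is nonnegative and nonincreasing, and $1-\sigma s\le f_k\le e^{-\sigma s}$. Thus $b_k\ge1/(2+2\sigma)$. Since $\zeta_j-\frac12\ge\frac13(j-\frac12)$, the product formula for $\cosh$ gives
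$$|f_k(\tfrac12+iv)|^2\le f_k(\tfrac12)^2\cosh(3\pi v).$$
In particular, $|a_k|+|a_k'|\le b_k+Cf_k(\frac12)\le Cb_k$.

Call $g$ *admissible* if $|g(s)|\le|s|e^{|\operatorname{Im}s|}|f_k(s)|$ on $[0,\frac12]$ and on the line $\operatorname{Re}s=\frac12$, and $|g|\le f_k(\frac12)$ on $[\frac12,1]$. As $1+3\pi/2<2\pi$, an admissible $g$ satisfies
$$|\Lambda g|+|\Lambda'g|\le C\Big(\int_0^1sf_k\,ds+f_k(\tfrac12)\Big)\le\frac{C}{(1+\sigma)^2}\le\frac{Cb_k}{L_k}.$$
The functions $(M/y)(e^{\pm iys/M}-1)f_k$ are admissible. This proves the formula for $I_k$.

Finally, interlacing gives $f_{k-1}/f_k=\sum_j\mu_j\zeta_j/(\zeta_j-s)$ with $\mu_j\ge0$ and $\sum\mu_j=1$. For $k=M+1$ there is a single term. Evaluating at $s=-1$ and using (5), we get $\sum\mu_j/(\zeta_j+1)\le2/k$. Now
$$f_{k-1}-f_k=\sum_j\mu_j\frac{s\,f_k(s)}{\zeta_j-s}.$$
Here $|\zeta_j-s|\ge(\zeta_j+1)/4$ for $\operatorname{Re}s\le\frac12$, and $f_k(s)/(\zeta_j-s)$ is nonincreasing on $[0,1]$. So $(k/8)(f_{k-1}-f_k)$ is admissible, which proves the last estimate. ∎

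*Proof of Theorem 3.1.* Let $C_0$ be large, and suppose that there are A-stable flat limits with $p\to\infty$ and $M\le p!/C_0^p$. We derive a contradiction. This suffices, because bounded $p$ can then be covered by enlarging $C_0$.

In Proposition 2.2 write $\Sigma=p^{-2}\begin{pmatrix}A&B\\B&D\end{pmatrix}$ and $F_0=p^{-2}F$, and normalize so that
$$E+D+|B|+F+A/p=1.\tag{6}$$
Put $\beta=\beta_p$, $\tau=\tau_p$ and $z=iy$ with $1\le y\le8\pi$. Let $\mathcal N=P_p(0)b_p/M$. Since $|\mathcal N|\ge4^{-p}/((2p+2)M)$, the terms of size $O(C^p/p!)$ below are $o(|\mathcal N|/p)$ if $C_0$ is large. We call them *negligible*.

*Step 1: the values $U_k(0)$.* By symmetry, $P_k(c+x)=\sum_j(-1)^je_{k,j}x^{k-2j}$, where $e_{k,j}$ is the $j$th elementary symmetric function of the squares of the positive zeros in $x$. We have
$$e_{k,1}=s_k:=\beta_1+\dots+\beta_{k-1},\qquad e_{k,2}=\tfrac12s_k^2+O(k),\qquad e_{k,j}\le s_k^j/j!.$$
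Using $k!/(k-l)!\ge(k/e)^l$ for the tail, we find $U_k(c)=k!\,z^{-k-1}m_k$, where $m_0=m_1=1$ and, for $k\ge2$,
$$m_k=\sum_je_{k,j}\frac{(k-2j)!}{k!}y^{2j}=1+\frac{s_ky^2}{k(k-1)}+\frac{s_k^2y^4}{2k^4}+O(k^{-3}).$$
So $m_k$ is real and bounded, and $m_k=1+O(1/k)$. If $M>p$, it also follows that
$$\kappa:=\frac{(p+1)(p+2)(m_{p+1}-m_{p+2})}{y^2}=\frac{2s_{p+1}}p-\beta_{p+1}+O(1/p).$$
The numbers $\beta_1,\dots,\beta_M$ decrease, and $s_{p+1}/p\ge1/24$. Hence $1/25\le\kappa\le C$ for large $p$. If $M=p$, then $\Sigma=0$ and we set $\kappa=1$.

Integration of $zU_k-U_k'=P_k$ from $0$ to $c$ gives $U_k(0)=e^{-zc}(U_k(c)+O(1))$. Therefore
$$\overline{U_k(0)}=e^{zc}\,p!\,\bar z^{-p-1}\big(n_k+O(C^p/p!)\big),\qquad n_k=\frac{k!}{p!}\,\bar z^{\,p-k}m_k.$$
Put $\hat\rho_k=\rho_k/(e^{zc}p!\,\bar z^{-p-1})$ and $G(y)=\mathcal N^{-1}\operatorname{Re}\sum_k\hat\rho_kI_k$. Since $p+1$ is even, (4) shows that $\operatorname{Re}(e^{-iy}R(iy)-1)$ equals $G(y)$ times a nonzero real factor of constant sign, except at finitely many $y$. As $G$ is continuous, *A-stability fails if $G$ takes both signs.*

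*Step 2: expansion of $G$.* We have $W=E+\beta D+O(1/p)$ and $T^*(n_{p+1},n_{p+2})^{\mathsf T}=((p+1)m_{p+1},-iy\kappa)^{\mathsf T}$. Substitute these in (3). Up to negligible terms, $|\hat\rho_k|\le C^{p-k}k!/p!$ for $k\le p-2$, and
$$\begin{aligned}
\hat\rho_{p-1}&=-\tfrac{iy}p\big(\beta W+O(\tfrac1p)\big),\\
\hat\rho_p&=W+O(\tfrac1p),\\
\hat\rho_{p+1}&=-B+O(\tfrac1p)+\tfrac{iy}p\big(A+\kappa D+O(F+\tfrac{1+A}p)\big),\\
\hat\rho_{p+2}&=-Fy^2+O(\tfrac1p)+\tfrac{iy}p\big(B+O(\tfrac1p)\big).
\end{aligned}$$
All the $O$-terms displayed here are real.

The remainders $O(y^k/k!)$ in Lemma 3.1 make a negligible contribution to $\sum\hat\rho_kI_k$. Also $|P_k(0)|b_k\le C^{p-k}|P_p(0)|b_p$ for $k\le p$, so the indices $k\le p-2$ contribute $o(1/p)$ to $G$.

For $p-1\le k\le p+2$ we have $ML_k\ge p\log p/C$, as one sees by treating $M\le p^{3/2}$ and $M>p^{3/2}$ separately. Let $\chi=(a_p-a_p')/b_p$, which is bounded. For odd $k$ in this range the lemma gives
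$$I_k/\mathcal N=(-\tau)^{k-p}\big[(1+O(\tfrac1p))\cos cy+i(\chi+O(\tfrac1p))\sin cy\big]+o(1/p),$$
again with real $O$-terms. For even $k$, the roles of $1$ and $\chi$ are exchanged. Multiplying out, we obtain
$$\begin{aligned}G(y)={}&\big[W+\tau\chi B-\tau^2Fy^2+O(\tfrac1p)\big]\cos cy\\
&+\frac yp\Big[\tau(A+\kappa D)-\frac\beta\tau W-\tau^2\chi B+O\big(F+\tfrac{1+A}p\big)\Big]\sin cy+o(1/p).\end{aligned}\tag{7}$$

*Step 3: a change of sign.* Pass to a subsequence on which $W+\tau\chi B\to\alpha$ and $\tau^2F\to\alpha'$.

If $(\alpha,\alpha')\ne(0,0)$, then $G(n\pi/c)\to(-1)^n(\alpha-4\pi^2n^2\alpha')$ for $n=1,\dots,4$. The last factor has the same nonzero sign at $n=1,2$ or at $n=3,4$. So $G$ takes both signs.

If $\alpha=\alpha'=0$, the second bracket in (7) equals
$$\tau(A+\kappa D)(1+o(1))+(\tau-\beta/\tau)W+o(1),$$
and $(\tau-\beta/\tau)W\ge0$. Moreover $\liminf(A+D)>0$. Otherwise, along a subsequence, $B^2\le AD\to0$, so (6) would give $E\to1$ and $\alpha=1$. Thus the bracket is bounded below by a positive constant. Hence $G(\pi/(2c))>0>G(3\pi/(2c))$ for large $p$. Both cases contradict A-stability. ∎

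### 3.3 The sharp threshold for the least-squares limits

**Theorem 3.2.** Let $p\equiv1\pmod4$.

(a) $\mathrm{LS}(p,M)$ is A-stable for all sufficiently large $M$.

(b) For each $\nu\in(0,1)$ there is $p_0$ such that, for $p\ge p_0$, $\mathrm{LS}(p,M)$ is A-stable if $M\ge(1+\nu)M_p$ and is not A-stable if $p\le M\le(1-\nu)M_p$.

In these stable cases, $|R(z)|<1$ whenever $\operatorname{Re}z\le0$ and $z\ne0$.

*Proof.* We may assume $M\ge Cp^4$ with $C$ large. In (b), Theorem 3.1 lets us assume $M\ge p!/C_0^p$. Let $z\ne0$ and $\operatorname{Re}z\le0$, and by conjugation let $\operatorname{Im}z\ge0$. Norms and inner products without subscript are those of $L^2(0,1)$. The subscript $\infty$ marks objects defined with that inner product.

The $L^2$ Markov inequality states that $\|f'\|\le Cp^2\|f\|$ on $\mathbb P_p$. The rectangle rule has error at most $M^{-1}\int|(f\bar g)'|$ on $f\bar g$. Therefore
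$$|\langle f,g\rangle_M-\langle f,g\rangle|\le\vartheta\|f\|\|g\|\quad(f,g\in\mathbb P_p),\qquad\vartheta=Cp^2/M.\tag{8}$$
Put $\Omega=(2p+1)!/p!$. The $j$th derivative at $0$ of the shifted Legendre polynomial of degree $k$ has modulus $(k+j)!/(j!(k-j)!)$. Expanding $f\in\mathbb P_p$ in these polynomials gives $|f^{(p-l)}(0)|\le\Omega\|f\|/(2^ll!)$. Hence
$$\Big|\sum_jf^{(j)}(0)z^{-j-1}\Big|\le\Omega\|f\|\sum_{l=0}^p\frac{|z|^{l-p-1}}{2^l\,l!}.\tag{9}$$

*Step 1: a criterion.* Define
$$K(t)=\sum_{k\le p}\frac{|U_k(t)|^2}{\eta_k}=\max\{|v(t)|^2:v\in\mathbb P_p,\ \|zv-v'\|_M\le1\}.$$
Let $\mathcal D>0$ be the same maximum at $t=1$ under the additional constraint $v(0)=0$. The minimal loss is $1/K(0)$, and $R=K(0)^{-1}\sum_kU_k(1)\overline{U_k(0)}/\eta_k$. Orthogonal projection gives $\mathcal D=K(1)-K(0)|R|^2$, that is,
$$K(0)\,(1-|R|^2)=\mathcal D-\big(K(1)-K(0)\big).\tag{10}$$

*Step 2: reduction to the first grid cell.* Let $N_k(z)=z^{k+1}U_k(1)$. This is a real polynomial with $N_k(0)=k!$, and symmetry gives $z^{k+1}U_k(1/M)=N_k(-z)$.

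We locate its zeros by a weighted energy argument of the kind used for Gauss methods [15, §IV.14]. At any complex zero $z$ we have $U_k=(1-t)v$ with $0\ne v\in\mathbb P_{k-1}$. From $\langle P_k,v\rangle_M=0$, (8) and integration by parts,
$$\operatorname{Re}z\,\langle(1-t)v,v\rangle_M=\operatorname{Re}\langle(1-t)v'-v,v\rangle_M\le-\tfrac12\|v\|^2+Cp^2\vartheta\|v\|^2<0.$$
So all zeros lie in the open left half-plane, and $|N_k(z)|\le|N_k(-z)|$ for $\operatorname{Re}z\le0$. Thus $K(1)\le K(1/M)$, with equality on the imaginary axis. The same argument gives $K_\infty(1)\le K_\infty(0)$. Differentiating $K$, we conclude that
$$K(1)-K(0)\le2\int_0^{1/M}\big(K(t)\operatorname{Re}z+\operatorname{Re}Y(t)\big)dt,\qquad Y=-\sum_{k\le p}\frac{P_kU_k}{\eta_k},\tag{11}$$
with equality on the imaginary axis.

*Step 3: the region $|z|\ge r_0$.* Let $d=(\mathcal D_\infty/K_\infty(0))^{1/2}$. By (10) and Step 2, $|R_\infty|\le1-d^2/2$.

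The difference $u-u_\infty$ vanishes at $0$, so $\langle r,r-r_\infty\rangle_M=0=\langle r_\infty,r-r_\infty\rangle$. By (8), $\|r-r_\infty\|\le2\vartheta\|r_\infty\|$. The definition of $\mathcal D_\infty$ now gives $|R-R_\infty|\le2\vartheta d$. Hence $|R|<1$ if $d>4\vartheta$.

The test function $v=t$ gives $\mathcal D_\infty\ge(1+|z|)^{-2}$. By (9), $K_\infty(0)^{1/2}\le\Omega e^{r_0/2}r_0^{-p}/|z|$. So $|R|<1$ for all $|z|\ge r_0$ as soon as
$$M\ge Cp^2\,\Omega\,(1+r_0)e^{r_0/2}r_0^{-p-1}.\tag{12}$$
For $r_0=4$ the right side is $o(M_p)$, because $4>\pi$.

*Step 4: the function $Y$ for $|z|\le4$ and $0\le t\le1/M$.* Let $k_t=\sum_{k\le p}P_k(t)P_k/\eta_k$ be the reproducing kernel at $t$, and let $g_t(s)=k_t(t+s)$. Then $Y(t)=-\sum_jg_t^{(j)}(0)z^{-j-1}$. The continuous kernel at $0$ has norm $p+1$. It is a Jacobi polynomial [13, §4.5], namely
$$g(s)=(p+1)\sum_{j=0}^p\frac{(p+j+1)!}{(p-j)!\,j!\,(j+1)!}(-s)^j.$$
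By Taylor's formula and Markov's inequality, translation by $t$ differs from the identity on $\mathbb P_p$ by $O(p^2/M)$ in norm. Together with (8), this gives $\|g_t-g\|\le Cp^3/M$ and $\|k_t\|_M\le Cp$. By (9),
$$Y(t)=\frac{\Omega}{z^{p+1}}\big(\Phi(z)+O(p^3/M)\big),\qquad\Phi(z)=\sum_{l=0}^p\frac{(-z)^l}{l!}\prod_{j=0}^{l-1}\frac{p+1-j}{2p+1-j}.\tag{13}$$
The Cauchy–Schwarz inequality gives $|Y|^2\le Cp^2K$, and so
$$K\operatorname{Re}z+\operatorname{Re}Y\le|Y|\Big(1-\frac{|\operatorname{Re}z|\,|Y|}{Cp^2}\Big).\tag{14}$$

*Step 5: proof of (a).* Fix $p$. For small $r_0$ and large $M$, the bracket in (13) is within $1/2$ of $1$ on $|z|\le r_0$. If $\arg z\le\pi/2+1/(p+1)$, then $i^{p+1}=-1$ gives $|\arg(-Y)|\le1+\pi/6<\pi/2$, so $\operatorname{Re}Y<0$. For the remaining arguments, (14) is negative once $r_0$ is small. By (10) and (11), $|R|<1$ for $|z|\le r_0$. Step 3 covers the rest of the half-plane.

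*Step 6: proof of (b).* By Step 3 it suffices to consider $|z|\le4$. Uniformly in $l\le p$, the product in (13) equals
$$2^{-l}\Big(1+\frac{l-l(l-1)/2}{2p}+O\big(l^4/p^2\big)\Big).$$
Therefore
$$\Phi(z)=\exp\Big(-\frac z2-\frac z{4p}-\frac{z^2}{16p}\Big)+O(p^{-2}).$$
In particular $|z||Y|\ge\Omega4^{-p}/C$. If $\operatorname{Re}z\le-|z|/p^3$, then (14) is negative for large $p$, and $|R|<1$.

It remains to treat $z=iy(1+O(p^{-3}))$ with $y=|z|\le4$. Here $\mathcal D=1+o(1)$ uniformly. For the upper bound, $v(0)=0$ implies $|v(1)|\le\|zv-v'\|$ by variation of constants. For the lower bound, take the Taylor polynomial of $te^{zt}$.

Put $y_0=\pi/(1+\frac1{2p})$. Then (13) gives
$$\operatorname{Re}Y(t)=\frac\Omega{y^{p+1}}\Big(-e^{y^2/(16p)}\cos\frac{\pi y}{2y_0}+O(p^{-2})\Big).$$
This is negative for $y\le y_0-Cp^{-2}$. For larger $y$, write $y=y_0(1+s/p)$. Since $\sin x\le x$ for $x\ge0$,
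$$\operatorname{Re}Y(t)\le\frac{\pi\,\Omega}{2p\,y_0^{p+1}}\Big(1+\frac sp\Big)^{-p-1}\big((1+O(\tfrac1p))\max(s,0)+O(\tfrac1p)\big),$$
with asymptotic equality at $s=1$. The function $s(1+s/p)^{-p-1}$ is largest at $s=1$, where it tends to $1/e$. Also $y_0^{-p-1}\sim\sqrt e\,\pi^{-p-1}$. Hence $\operatorname{Re}Y\le(1+o(1))M_p/2$, and (11) yields
$$K(1)-K(0)\le(1+o(1))\,M_p/M,$$
with asymptotic equality at $z=iy_0(1+1/p)$. Comparison with $\mathcal D=1+o(1)$ in (10) proves both halves of (b). ∎

### 3.4 The order and accuracy barriers

**Theorem 3.3.** Consider all A-stable flat limits with $M$ collocation points and any width $N$. Let $q(M)$ be their largest order, and let $\mathcal E(M)$ be the infimum of their errors $\sup_{|z|\le1}|R(z)-e^z|$. As $M\to\infty$,
$$q(M)=(1+o(1))\frac{\log M}{\log\log M},\qquad\mathcal E(M)=M^{-2+o(1)}.$$

*Proof.* We first prove the two barriers. By Theorem 3.1, the index satisfies $p!\le C_0^pM$. So $p\le(1+o(1))\log M/\log\log M$ and $C^p=M^{o(1)}$. A finite difference of order $p+3$ annihilates $u$, while its value on $e^{zt}$ has exact order $|z|^{p+3}$. Hence the order is at most $p+2$.

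Let $\varepsilon$ be the error of such a scheme, and put $n=p+4$. Multiplying numerator and denominator in Proposition 2.2 by $|z|^{2p+6}$, we can write
$$R=\frac{\sum_{j=0}^nS_j(z)\bar z^j}{\sum_{j=0}^nV_j(z)\bar z^j},\qquad S_j,V_j\in\mathbb P_n.$$
Normalize so that the largest coefficient of the $V_j$ has modulus $1$, and let $\Psi_j=S_j-e^zV_j$.

For $x\in[\frac14,1]$, the entire function $\sum_j\Psi_j(z)z^{n-j}x^j$ is bounded by $(n+1)^2\varepsilon$ on $|z|^2=x$, hence on $|z|=\frac12$. A polynomial of degree $n$ bounded by $1$ on $[\frac14,1]$ has coefficients at most $C^n$. So $|\Psi_j|\le C^n\varepsilon$ on $|z|=\frac12$.

Now $\Psi_j^{(n+1)}=-e^z\tilde V_j$, where $\tilde V_j=(1+\partial_z)^{n+1}V_j$. By Cauchy's estimates, the coefficients of $\tilde V_j$ are at most $C^nn!\,\varepsilon$. Since
$$V_j=\sum_{l=0}^n(-1)^l\binom{n+l}l\tilde V_j^{(l)},$$
we get $1\le C^nn!^2\varepsilon$. Thus $\varepsilon\ge C^{-p}p!^{-2}\ge M^{-2-o(1)}$.

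To attain both bounds, take the largest $p\equiv1\pmod4$ with $2M_p\le M$. Then $C^{-p}p!\le M\le C^pp!$. For large $M$, the scheme $\mathrm{LS}(p,M)$ is an A-stable flat limit of order $p\sim\log M/\log\log M$.

For $|z|\le1$ and $k\le p$ we have $|U_k(0)|\le e\,k!\,|z|^{-k-1}$ and $\eta_k\ge32^{-k}$. Steps 4 and 6 above give $K(0)\ge p!^2|z|^{-2p-2}/C$. So the coefficient $\overline{U_k(0)}/(\eta_kK(0))$ of $P_k$ in $r$ has modulus at most $C^pk!/p!^2$. Discrete orthogonality and the rectangle rule give
$$\Big|\int_0^1e^{-zt}P_k\,dt\Big|\le C\Big(\frac1{k!}+\frac{k+1}M\Big).$$
By (4), the error is at most $C^p/p!^2=M^{-2+o(1)}$. ∎

**Remark 1.** The barrier also applies before the limit is taken. For fixed $M,N$ and almost every $\theta$, there is $\epsilon_0>0$ such that every A-stable network with $\epsilon,\delta<\epsilon_0$ has error at least $\mathcal E(M)/2$ on the unit disc. Otherwise Proposition 2.1 would produce an A-stable flat limit with error below $\mathcal E(M)$. In the other direction, in the stable cases of Theorem 3.2, the network with $N\ge p$ and $\delta=\epsilon^p$ is almost surely stable at each fixed $z$ with $\operatorname{Re}z<0$, outside the finite exceptional set, once $\epsilon$ is small. We do not claim that one $\epsilon$ serves all $z$.

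## 4 Examples

### 4.1 Example 1: Pseudoinverse training

Take $M=3$, $N=9$ and $\delta=0$, one of the sizes used in the experiments of [1]. By Proposition 2.1 the flat limit is almost surely $\mathrm{LS}(3,3)$, with
$$R(z)=\frac{54+18z+2z^2}{54-36z+11z^2-2z^3}.$$
At $z=iy$, the squared modulus of the numerator minus that of the denominator is $y^4(27-4y^2)$. For instance, $|R(2i)|^2=3412/3236$. So in exact arithmetic this network fails to be A-stable for all sufficiently small $\epsilon$. More generally, $\delta=0$ and $N\ge M$ give index at least $M-1$. By Theorem 3.1, no such flat limit is A-stable once $M$ is large.

### 4.2 Example 2: The size of the threshold

The threshold formula takes the values
$$M_5\approx1.2\cdot10^2,\qquad M_9\approx7.2\cdot10^5,\qquad M_{13}\approx2.7\cdot10^{10}.$$
These illustrate its growth; they are not certified thresholds for such small degrees. For stability on the negative axis at the same orders, Proposition 3.1 shows that $5$, $9$ and $13$ points suffice.

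## 5 Conclusions

On the negative real axis, the flat-limit stability theorem of [1] extends to every odd order up to $M$. On the whole left half-plane, the order of a flat limit is at most $(1+o(1))\log M/\log\log M$, and this is attained. In terms of error on the unit disc, no A-stable flat limit on the grid $i/M$ improves by a power of $M$ on $M$ steps of the trapezoidal rule. Adding neurons or changing the rate at which the ridge parameter vanishes does not remove the barrier. Other grids, other quadrature weights and features that are not flat lie outside these theorems.
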